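# Receiver Noise Removes the Last-Iterate Logarithm in Subgradient Learning Over Fading Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We consider $N$ nodes that minimize an average of nonsmooth convex losses on $\mathbb R^d$ by sending analog subgradients over a fading multiple access channel (MAC). After $k$ rounds the nodes hold the last iterate, whose error guarantee is worse than that of the averaged iterate by a factor of $\ln k$. We determine how receiver noise changes this penalty. Let $\rho$ be the ratio of the subgradient energy to the noise variance per coordinate. We prove that, in every dimension, the subgradient term pays only $O(1+\min\{\rho,\ln k\})$, and the noise term pays no penalty. The last iterate therefore attains the rate $O(1/\sqrt k)$, and $O(1/k)$ under ridge regularization. The linear dependence on $\rho$ is optimal. In large networks with $\rho\le d$, the best constant in the $1/\sqrt k$ rate under a tuned constant step is of order $\sqrt{d/\rho+\rho}$. Its minimum, of order $d^{1/4}$, is attained at a finite transmission energy, whereas a noiseless receiver incurs order at least $\sqrt d$.

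**INDEX TERMS** Federated learning, last iterate, multiple access channel (MAC), mutual information, over-the-air (OTA) computation, subgradient methods.

## I. INTRODUCTION

Consider $N$ edge nodes and a parameter server (PS) that seek

$$\theta^*\in\arg\min_{\theta\in\mathbb R^d}F(\theta),\qquad F(\theta)=\frac1N\sum_{n=1}^Nf_n(\theta),\tag{1}$$

where $f_n$ is a convex, possibly nondifferentiable loss known only to node $n$. The PS updates a model from the signals that it receives and broadcasts the result. We ask how accurate the model currently held by the nodes is.

### A. LEARNING WITH OTA COMPUTATION

In OTA learning, simultaneous analog transmissions are summed by the channel [2], [3]. Gez and Cohen [1] applied this principle to nonsmooth losses in the Sub-Gradient descent Multiple Access (SGMA) algorithm, which uses no power control. They stated rates of $O(1/k)$ and $O(1/\sqrt k)$ for the current model $\theta_k$, with constants that improve as the transmission energy grows.

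Their proofs, however, concern a weighted average or the best iterate [1, Eq. (36)]. This distinction matters, because the last iterate of the noiseless subgradient method can lose a logarithmic factor [5]. The standard bound for a constant step $\alpha$ is

$$O\!\left(\frac{R^2}{\alpha k}+\alpha(G^2+d\sigma^2)\ln (k+1)\right),\tag{2}$$

where $R$ is the initial distance, $G^2$ is the subgradient energy, and $\sigma^2$ is the noise variance per coordinate [4], [6]. This leaves open whether the rates stated in [1] hold over a noisy channel, and with what constants.

### B. MAIN RESULTS

First, we show that both rates hold at every finite transmission energy, for constant and piecewise constant steps, respectively. With $\rho=G^2/\sigma^2$, we improve (2) to

$$O\!\left(\frac{R^2}{\alpha k}+\alpha d\sigma^2+\alpha G^2\big(1+\min\{\rho,\ln k\}\big)\right).$$

Only two moments of the fading are needed. The proof shows that the last iterate can be unusually bad only to the extent that the iterate reveals the current time. Gaussian noise limits this information to $O(\rho)$ nats over a suitable window.

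Second, we prove a converse. We construct a convex loss on which SGMA counts its rounds exactly, despite noise and fading, for a time exponential in $\min\{d,\rho\}$. The counter produces the full logarithmic error. Thus the term $\rho$ is necessary, and the constant in [1, Theorem 2] is not valid for the last iterate.

Third, we identify the transmission energy that minimizes the constant in the $1/\sqrt k$ rate. It is finite, and it improves on a noiseless receiver by a factor of order at least $d^{1/4}$.

### C. OTHER RELATED WORK

Step sizes that decay toward a known horizon remove the logarithm [7]. Koren and Segal [8] asked whether it disappears for standard steps in fixed dimension. The closest results are due to Beretta et al. For constant steps, they remove it in dimension one under additive i.i.d. noise, and show that bounded variance alone is insufficient [9]. In dimension two, even bounded noise can force a penalty that grows with $k$ [10]. For steps proportional to $1/\sqrt t$, i.i.d. noise can force a logarithm in dimension one [11]. Theorem 2 gives a sufficient condition in every dimension: the oracle is time-homogeneous and has an independent Gaussian component. Its remaining noise may depend on the model, as fading noise does.

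We use several earlier ideas. The Wasserstein analysis of subgradient Langevin algorithms is due to Durmus, Majewski, and Miasojedow [12]. Comparison with an earlier iterate is used by Shamir and Zhang [4]. Lemma 2 is a one-sided John–Nirenberg argument [13], and bounding a selection bias by mutual information follows Russo and Zou [14]. In the converse, accumulating gains in separate coordinates is related to [10], and storing information in nearly orthogonal directions is related to [15]. The new ingredients are the restart at a random time, the bound on the information about that time, and the error-correcting counter.

## II. SYSTEM MODEL AND PROBLEM STATEMENT

Each $f_n:\mathbb R^d\to\mathbb R$ is convex and $M$-Lipschitz. Node $n$ uses a fixed Borel selection $g_n(\theta)\in\partial f_n(\theta)$. The gains $h_{n,k}\ge0$ are i.i.d. over nodes and rounds, with mean $\mu_h>0$ and variance $\sigma_h^2$. The receiver noise is white Gaussian with variance $\sigma_w^2$, which is positive unless stated otherwise. The downlink is error-free.

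Except in Theorem 1, we assume that $F$ attains its minimum $F^*$. The error is $\mathbb E F(\theta_k)-F^*$. The symbols $C,c$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

## III. THE SGMA ALGORITHM

Each node corrects its channel phase and transmits $\sqrt{E_N}\,g_n(\theta_k)$. After matched filtering and division by $\mu_hN\sqrt{E_N}$, the PS obtains

$$v_k=\hat g_k+w_k,\qquad \hat g_k=\frac1{\mu_hN}\sum_{n=1}^Nh_{n,k}g_n(\theta_k),\qquad w_k\sim\mathcal N(0,\sigma^2I_d).$$

It then broadcasts

$$\theta_{k+1}=\theta_k-\alpha_kv_k.\tag{3}$$

This is the algorithm of [1], with $\mu_h$ absorbed into the step. A round takes $d$ uplink channel uses and $O(d)$ operations at the PS. Define

$$\sigma^2=\frac{\sigma_w^2}{\mu_h^2N^2E_N},\qquad G^2=M^2\Big(1+\frac{\sigma_h^2}{\mu_h^2N}\Big),\qquad \rho=\frac{G^2}{\sigma^2},$$

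$$\Lambda_k=d\sigma^2+G^2\big(1+\min\{\rho,\ln k\}\big).$$

The received signal has the following property.

**(P)** Given the past, the law of $\hat g_k$ depends only on $\theta_k$, and not on $k$. Its mean belongs to $\partial F(\theta_k)$, and its second moment is at most $G^2$. The noise $w_k$ is independent of $\hat g_k$ and the past.

## IV. PERFORMANCE ANALYSIS

We begin with the strongly convex objective $F_\mu(\theta)=F(\theta)+\frac\mu2\|\theta\|^2$, where $\mu>0$. The regularizer is public, so the PS adds its gradient.

**Theorem 1:** Let $\theta_1=0$ and $\theta_{t+1}=\theta_t-\alpha_t(v_t+\mu\theta_t)$, where $\alpha_t=1/(\mu2^{\lfloor\log_2t\rfloor})$. Then, for every $k\ge1$,

$$\mathbb EF_\mu(\theta_k)-\min F_\mu\le\frac{C\Lambda_k}{\mu k}.$$

All proofs appear in the Appendix. The schedule does not depend on the horizon. Since $\Lambda_k\le d\sigma^2+G^2(1+\rho)$, the rate is $O(1/k)$ at every round.

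Theorem 1 follows from our main bound, which concerns convex losses.

**Theorem 2:** Run (3) from $\theta_0$ with a constant step $\alpha>0$, under any oracle satisfying (P). Then, for every $k\ge1$ and $u\in\mathbb R^d$,

$$\mathbb EF(\theta_k)-F^*\le C\left(F(u)-F^*+\frac{\|\theta_0-u\|^2}{\alpha k}+\alpha\Lambda_k\right).\tag{4}$$

If $\|\theta_0-\theta^*\|\le R$, the choice $\alpha=R/\sqrt{k\Lambda_k}$ therefore gives error at most $CR\sqrt{\Lambda_k/k}$.

For the converse, let $\mathcal E_k(\alpha)$ be the supremum of the error of SGMA over the losses and selections of Section II, and over initial points within distance $R$ of a minimizer. Write $\bar h_t=(\mu_hN)^{-1}\sum_nh_{n,t}$.

**Theorem 3:** For every $\alpha>0$, $k\ge1$, and $\sigma\ge0$:

(i) $\mathcal E_k(\alpha)\ge\min\{MR/2,\ R^2/(4\alpha k)\}$.

(ii) If $d\sigma^2\le16kM^2$, then $\mathcal E_k(\alpha)\ge\alpha d\sigma^2/16$.

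(iii) If $\min\{d,M^2/\sigma^2\}\ge C\ln(k+2)$ and $\Pr(|\bar h_0-1|>0.01)\le1/(10k)$, then

$$\mathcal E_k(\alpha)\ge c\,\alpha M^2\ln(k+1).$$

By Chebyshev's inequality, the fading condition in (iii) holds for all sufficiently large $N$. Rayleigh gains are sub-Gaussian, so for them $N\ge C\ln(k+2)$ suffices.

The best constant in the $1/\sqrt k$ rate, with the step tuned to each horizon, is

$$\Gamma=\sup_{k\ge1}\ \inf_{\alpha>0}\ \frac{\sqrt k\,\mathcal E_k(\alpha)}{MR}.$$

**Corollary 1:** Assume Rayleigh fading or no fading, and $N\ge d\ge C$.

(a) If $\rho\le d$, then $\Gamma\asymp\sqrt{d/\rho+\rho}$.

(b) If $\rho\ge d$, including the case $\sigma_w=0$, then $\Gamma\ge c\sqrt d$.

(c) If $d\ge C\ln^2(k+2)$ and $k\ge d/\rho$, then

$$\inf_\alpha\mathcal E_k(\alpha)\asymp MR\sqrt{\frac{d/\rho+\ln(k+1)}k}.$$

By (a) and (b), the minimum of $\Gamma$ over the energy is of order $d^{1/4}$. It is attained at $\rho\asymp\sqrt d$, that is, at

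$$E_N\asymp\frac{\sqrt d\,\sigma_w^2}{\mu_h^2M^2N^2}.\tag{5}$$

## V. DISCUSSION

Receiver noise has two opposing effects. It disperses the model, which costs $d/\rho$. It also erases the timing information needed to concentrate error on a particular round, which caps the logarithm at $\rho$. The energy (5) balances these effects. It scales as $N^{-2}$, at the boundary of the range $N^{\epsilon-2}$ proposed in [1].

The gain is a worst-case one, and it requires long runs. By Corollary 1(c), noise gives no improvement in order while $\ln k\ll\sqrt d$. At $k\approx e^{cd}$, in contrast, the error under (5) is $O(MRd^{1/4}/\sqrt k)$, and a noiseless receiver has worst-case error $\Omega(MR\sqrt{d/k})$ for every constant step.

The results have three limitations. First, Theorem 3(iii) applies to horizons up to $e^{c\min\{d,\rho\}}$. This determines $\Gamma$ for $\rho\le d$, but we do not prove tightness at each larger horizon, or determine $\Gamma$ for $\rho\gg d$. Second, we give no converse for Theorem 1. Third, the proof uses constant steps within epochs and no projection.

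## VI. CONCLUSION

The last iterate of SGMA attains the rates $1/\sqrt k$ and $1/k$ without logarithmic factors whenever the receiver is noisy. The price is linear in the signal-to-noise parameter $\rho$, and in the convex case this dependence is necessary. Consequently, the best worst-case constant is obtained at a finite transmission energy.

## APPENDIX

We prove Theorem 2 first, deduce Theorem 1, and then turn to the converse.

### A. PROOF OF THEOREM 2

Put $T=k$, $x_t=\theta_t/\alpha$, and $f(x)=(F(\alpha x)-F^*)/\alpha$, and rescale $u$ in the same way. Then $f\ge0$ is convex and $G$-Lipschitz, and

$$x_{t+1}=x_t-\hat g_t-w_t$$

is a time-homogeneous Markov chain. Define

$$b(y)=f(u)+\frac{\|y-u\|^2}T+d\sigma^2+G^2.$$

We must show that

$$\mathbb Ef(x_T)\le Cb(x_0)+CG^2\min\{\rho,\ln T\}.\tag{6}$$

Start the chain at an arbitrary point $y$, and write $b=b(y)$. A subgradient step increases $\mathbb E\|x_t-u\|^2$ by at most $2f(u)+G^2$, and the noise adds $d\sigma^2$. Hence

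$$\mathbb E\|x_t-u\|^2\le2Tb,\qquad t\le T.\tag{7}$$

Since $f(x)\le f(u)+G^2/2+\|x-u\|^2/2$, this proves (6) for $T<8$. From now on, $T\ge8$.

**Free energy.** Let $W$ be the 2-Wasserstein distance and $\operatorname{Ent}$ the differential entropy. We use the following result [12, Lemma 5]. If $Q$ and $\eta$ have finite second moments, $\eta$ has finite entropy, and $P=Q*\mathcal N(0,\sigma^2I_d)$, then

$$W^2(P,\eta)\le W^2(Q,\eta)+\sigma^2\big(\operatorname{Ent}(P)-\operatorname{Ent}(\eta)\big).\tag{8}$$

Set $\phi(x)=f(x)+\|x-u\|^2/T$ and $Z=\int e^{-2\phi/\sigma^2}dx$, and define

$$\mathcal F(\eta)=\int f\,d\eta-\frac{\sigma^2}2\operatorname{Ent}(\eta)+\frac{\sigma^2}2\ln Z.$$

Let $P_t$ and $Q_t$ be the laws of $x_t$ and $x_t-\hat g_t$. Note that $W(P_t,Q_t)\le G$. For $t\ge1$, put $A_t=\mathcal F(P_t)$. This is finite, because $P_t$ is a Gaussian convolution with a finite second moment.

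Couple $x_t$ optimally with a sample from $\eta$, draw $\hat g_t$, and expand the square. Convexity gives

$$W^2(Q_t,\eta)\le W^2(P_t,\eta)-2\Big(\mathbb Ef(x_t)-\int f\,d\eta\Big)+G^2.$$

Together with (8), this yields

$$W^2(Q_t,\eta)\le W^2(Q_{t-1},\eta)-2\big(A_t-\mathcal F(\eta)\big)+G^2.\tag{9}$$

Summing (9) with $\eta=P_s$, we obtain, for $1\le s<t$,

$$W^2(Q_t,P_s)\le(t-s+1)G^2-2\sum_{r=s+1}^t(A_r-A_s).\tag{10}$$

**Lemma 1:** For $1\le t\le T$, we have $0\le\mathbb Ef(x_t)\le2A_t+3b$. Moreover, $A_{s_0}\le25b$ for some $1\le s_0\le T/4$.

*Proof:* Convexity gives $\phi(u+2z)\ge2\phi(u+z)-f(u)$. Therefore

$$\int e^{-\phi/\sigma^2}dx\le2^de^{f(u)/\sigma^2}Z.$$

Relative entropy with respect to the density proportional to $e^{-\phi/\sigma^2}$ is nonnegative, so

$$\frac{\sigma^2}2\operatorname{Ent}(\eta)\le\frac12\int\phi\,d\eta+\frac{\sigma^2}2\ln Z+\frac b2.\tag{11}$$

Taking $\eta=P_t$ and using (7) proves the first claim.

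Let $\pi$ have density $e^{-2\phi/\sigma^2}/Z$. Then $\frac{\sigma^2}2\operatorname{Ent}(\pi)=\int\phi\,d\pi+\frac{\sigma^2}2\ln Z$. It follows that $\mathcal F(\pi)\le0$, and (11) gives $\int\phi\,d\pi\le b$. The second moments of $\pi$ and $Q_0$ about $u$ are thus at most $Tb$ and $2Tb$, so $W^2(Q_0,\pi)\le6Tb$.

Sum (9) with $\eta=\pi$ over the first $\lfloor T/4\rfloor\ge T/8$ times. The average of the corresponding $A_t$ is at most $24b+G^2/2\le25b$. ∎

**Bad times are exponentially rare.** Let $a_y(t)=\mathbb E[f(x_t)\mid x_0=y]$.

**Lemma 2:** For every $y$,

$$\sum_{T/2\le t\le T}\exp\left(\frac{a_y(t)-53b(y)}{4G^2}\right)\le2T.$$

*Proof:* For $s_0\le t\le T$, put $X_t=(A_t-A_{s_0})_+/G^2$. For $\ell\ge0$, put $U(\ell)=\sum_t(X_t-\ell)_+$.

Consider a maximal run $s+1,\dots,t$ on which $X_r>\ell$. Since $X_{s_0}=0$, we have $s\ge s_0$ and $A_s\le A_{s_0}+\ell G^2$. By (10),

$$\sum_{r=s+1}^t(X_r-\ell)\le\frac{t-s+1}2\le t-s.$$

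Summing over the runs gives $U(\ell)\le\#\{t:X_t>\ell\}$, which equals $-U'(\ell)$ almost everywhere. In particular $U(0)\le T$, and hence $U(\ell)\le Te^{-\ell}$. For $X\ge0$,

$$e^{X/2}=1+\frac X2+\frac14\int_0^\infty e^{\ell/2}(X-\ell)_+\,d\ell.$$

Thus $\sum_te^{X_t/2}\le2T$. Finally, Lemma 1 gives $a_y(t)\le2G^2X_t+53b$. ∎

**The iterate carries little information about time.**

**Lemma 3:** Let $J=\lceil27b/G^2\rceil$, and suppose that $\tau=\lfloor T/(4J)\rfloor\ge1$. There is a window of $\tau$ consecutive times in $[1,T/2]$ such that, for $S$ uniform on this window and independent of the chain,

$$I(S;x_S)\le17\rho.$$

*Proof:* Start with $s=s_0$. Whenever some $r\in(s,s+\tau]$ has $A_r<A_s-G^2$, replace $s$ by $r$. After $J$ moves we would have $s\le T/2$ and $A_s<-2b$, which contradicts Lemma 1. The procedure therefore stops with $s+\tau\le T/2$ and

$$A_r\ge A_s-G^2,\qquad s<r\le s+\tau.$$

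For $t$ in this window, (10) gives $W^2(Q_t,P_s)\le4\tau G^2$. Consequently,

$$W(Q_s,P_t)\le W(Q_s,P_s)+W(P_s,Q_t)+W(Q_t,P_t)\le4G\sqrt\tau.$$

Let $\bar P$ be the average of these laws $P_t$. Mixing the couplings gives $W^2(Q_s,\bar P)\le16\tau G^2$. Summing (9) over the window with $\eta=\bar P$, we obtain

$$\frac1\tau\sum_tA_t-\mathcal F(\bar P)\le\frac{17}2G^2.$$

The terms involving $f$ cancel. The left side therefore equals

$$\frac{\sigma^2}2\Big(\operatorname{Ent}(\bar P)-\frac1\tau\sum_t\operatorname{Ent}(P_t)\Big)=\frac{\sigma^2}2I(S;x_S).\qquad∎$$

**Restart at a random time.** Return to the chain started at $x_0$, with $b=b(x_0)$. Let $S$ be uniform on any $m$ times in $[1,T/2]$, independently of the chain, and let $Y=x_S$. Time homogeneity gives

$$\mathbb Ef(x_T)=\mathbb E\,a_Y(T-S).$$

For a probability vector $p$ with Shannon entropy $H(p)$, we have $\sum_sp_sz_s\le\ln\sum_se^{z_s}-H(p)$. Apply this to the law of $S$ given $Y=y$, with

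$$z_s=\frac{a_y(T-s)-53b(y)}{4G^2}.$$

By Lemma 2, $\sum_se^{z_s}\le2T$. Also, $H(S\mid Y)=\ln m-I(S;Y)$, and (7) gives $\mathbb Eb(Y)\le3b$. Averaging over $Y$ yields

$$\mathbb Ef(x_T)\le159b+4G^2\left(\ln\frac{2T}m+I(S;x_S)\right).\tag{12}$$

Taking $m=1$ gives the bound $Cb+4G^2\ln T$. If $T\ge4J$, we may instead use the window of Lemma 3, for which $m\ge T/(8J)$. Then

$$\mathbb Ef(x_T)\le159b+4G^2\big(\ln(16J)+17\rho\big).$$

If $T<4J$, the same inequality follows from $m=1$. Since $b\ge G^2$, we have $G^2\ln(16J)\le Cb$. This proves (6). ∎

### B. PROOF OF THEOREM 1

Here $\theta^*$ minimizes $F_\mu$. Put $V=G^2+d\sigma^2$ and $\gamma_t=\mu\alpha_t$, so that $1/t\le\gamma_t\le\min\{1,2/t\}$. Since $-\mu\theta^*\in\partial F(\theta^*)$, we have $\|\theta^*\|\le M/\mu$ and

$$F_\mu(\theta)-F_\mu(\theta^*)\le2M\|\theta-\theta^*\|+\frac\mu2\|\theta-\theta^*\|^2\le\frac{2M^2}\mu+\mu\|\theta-\theta^*\|^2.\tag{13}$$

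The update can be written as

$$\theta_{t+1}-\theta^*=(1-\gamma_t)(\theta_t-\theta^*)-\alpha_t(v_t+\mu\theta^*).$$

By monotonicity of $\partial F$, the quantity $D_t=\mathbb E\|\theta_t-\theta^*\|^2$ satisfies $D_{t+1}\le(1-1/t)^2D_t+16V/(\mu t)^2$. Multiplying by $t^2$ and summing gives $D_{t+1}\le16V/(\mu^2t)$. With (13), this settles the case $k<4$.

For $k\ge4$, choose a power of two $m\ge2$ with $2m\le k<4m$. Let $g=\frac1N\sum_ng_n$, and decompose $\theta_t=p_t+q_t$, where $p_1=q_1=0$ and

$$p_{t+1}=(1-\gamma_t)p_t-\alpha_tg(\theta_t),\qquad q_{t+1}=(1-\gamma_t)q_t-\alpha_t\big(v_t-g(\theta_t)\big).$$

By induction, $\|p_t\|\le M/\mu$. The same summation as above gives $\mathbb E\|q_{t+1}\|^2\le4V/(\mu^2t)$.

For $m\le t\le k$, the process $q_t/\prod_{s=m}^{t-1}(1-\gamma_s)$ is a martingale, and the product lies in $[1/16,1]$. By Doob's inequality, the event $B=\{\max_{m\le t\le k}\|q_t\|>M/\mu\}$ has probability at most $CV/(M^2k)$. By (13), it contributes at most $CV/(\mu k)$ to the expected error.

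Define $\tilde F$ by continuing the regularizer linearly in $\|\theta\|$ beyond radius $2M/\mu$. This function is convex, with the same minimizer and minimum as $F_\mu$. Its oracle satisfies (P) with $3G$ in place of $G$. Run its recursion from $\tilde\theta_m=\theta_m$, with the same steps and channel realizations. Outside $B$, the two processes agree through time $k$, and $\tilde F(\tilde\theta_k)=F_\mu(\theta_k)$.

Apply Theorem 2 from time $m$ to time $2m$, conditionally on $\theta_m$ and with $u=\theta^*$:

$$\mathbb E\tilde F(\tilde\theta_{2m})-\min\tilde F\le C\left(\mu D_m+\frac{\Lambda_k}{\mu m}\right)\le\frac{C\Lambda_k}{\mu k}.$$

If $k>2m$, apply it again from time $2m$ to time $k$, conditionally on $\tilde\theta_{2m}$ and with $u=\tilde\theta_{2m}$. The distance term vanishes, so the same bound holds at time $k$ with a larger constant. Adding the contribution of $B$ completes the proof. ∎

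### C. PROOF OF THEOREM 3

In each construction, all nodes hold the same loss and selection, and $\theta_0=0$.

*Part (i).* Take $F(\theta)=m|\theta^{(1)}-R|$, where $m=\min\{M,R/(2\alpha k)\}$. Then $\mathbb E\theta_k^{(1)}\le\alpha km\le R/2$, so the error is at least $mR/2$.

*Part (ii).* Take $F(\theta)=m\|\theta\|$, where $m=\frac\sigma4\sqrt{d/k}\le M$. Since $\mathbb E\|\sum_{t<k}w_t\|\ge\frac\sigma2\sqrt{dk}$, the error is at least

$$m\alpha\Big(\frac\sigma2\sqrt{dk}-km\Big)=\frac{\alpha d\sigma^2}{16}.$$

*Part (iii).* We construct a $4$-Lipschitz function $f$ and set

$$F(\theta)=\frac{\alpha M^2}{16}f\Big(\frac{4\theta}{\alpha M}\Big).$$

The rescaled iterates have unit step and Gaussian noise of variance $s^2=16\sigma^2/M^2$ per coordinate.

Choose unit vectors $u_1,\dots,u_k\in\mathbb R^{d_0}$, where $d_0=O(\ln(k+2))$, with pairwise inner products at most $0.01$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Put $u_0=0$, $q=\lfloor\log_4(k+1)\rfloor$, and

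$$I_j=\{t:4^{j-1}\le k-t<4^j\},\qquad1\le j\le q.$$

These are disjoint subsets of $\{0,\dots,k-1\}$.

The function depends on a counter $z\in\mathbb R^{d_0}$ and on $y\in\mathbb R^q$, and ignores the other coordinates. Write $Y_j=2^{-j}y_j$. For $0\le t<k$, define

$$\ell_t(z,y)=\Big\langle\frac{u_t}2-u_{t+1},z\Big\rangle-\frac15\sum_j\mathbf 1\{t\in I_j\}Y_j.$$

Let $\psi(r)=r^2/2$ for $|r|\le2$, and $\psi(r)=2|r|-2$ otherwise. Set

$$f(z,y)=\max\{\ell_0,\dots,\ell_{k-1},0\}+\frac12\psi(\|z\|)+\sum_{j=1}^q\psi(Y_j).$$

This function is convex, and $f\ge0=f(0)$. Its Lipschitz constant is at most $1.6+1+2/\sqrt3<4$. The nodes select the first maximizing piece.

Consider an auxiliary process from the origin that uses piece $\ell_t$ at time $t$ and replaces $\psi(r)$ by $r^2/2$. Denote the Gaussian noise in $z$ and $y_j$ by $\xi_t$ and $\xi_{j,t}$. With $e_t=z_t-u_t$, this process obeys

$$e_{t+1}=\frac{e_t}2-(\bar h_t-1)\Big(u_t-u_{t+1}+\frac{e_t}2\Big)+\xi_t,\tag{14}$$

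$$Y_{j,t+1}=(1-\bar h_t4^{-j})Y_{j,t}+\frac{\bar h_t4^{-j}}5\mathbf 1\{t\in I_j\}+2^{-j}\xi_{j,t}.\tag{15}$$

With probability at least $0.9$, we have $|\bar h_t-1|\le0.01$ for all $t<k$. Condition on such gains. By (15), each $Y_{j,t}$ is Gaussian, with mean in $[0,1/5]$ and variance at most $2s^2$. Since $|I_j|=\frac344^j$, the mean of $Y_{j,k}$ is at least

$$\frac34\cdot\frac{0.99}5\,(1-1.01\cdot4^{-j})^{4^j}\ge0.04.$$

By assumption, $s^2\ln(k+2)$ is below a sufficiently small constant. Gaussian concentration and a union bound then show that the following hold with conditional probability at least $0.8$:

- $\|\xi_t\|\le0.01$ for every $t<k$.
- Every $Y_{j,t}$ with $t\le k$ is within $0.01$ of its mean.

On this event, $|Y_{j,t}|\le0.21$ and $Y_{j,k}\ge0.03$. Induction in (14) gives $\|e_t\|\le0.08$. Consequently, at each time $1\le t<k$,

$$\ell_t\ge0.49-0.12-0.042>0.3,\qquad\ell_r\le0.015+0.12+0.042<0.2\quad(r\ne t).$$

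At time zero all pieces tie, and $\ell_0$ is selected. The arguments of $\psi$ stay in its quadratic range. By induction, the actual and auxiliary processes coincide on this event, which has probability at least $0.7$. There,

$$f(z_k,y_k)\ge\frac{0.92^2}4+\frac{0.03^2}2\,q\ge c\ln(k+1).$$

Since $f\ge0$, taking expectations and rescaling proves (iii). ∎

### D. PROOF OF COROLLARY 1

For these fading laws, $M\le G\le2M$. The upper bounds follow by optimizing $\alpha$ in (4).

For the lower bounds, suppose that $\mathcal E_k(\alpha)\ge\alpha V$ for all $\alpha$, where $V\le CkM^2$. Combining this with Theorem 3(i) gives

$$\inf_\alpha\mathcal E_k(\alpha)\ge cR\sqrt{V/k}.\tag{16}$$

Part (ii) of Theorem 3 at $k=\lceil d/\rho\rceil$ thus gives $\Gamma\ge c\sqrt{d/\rho}$. If $\min\{d,\rho\}\ge C$, part (iii) at $k=\lfloor e^{c\min\{d,\rho\}}\rfloor$ gives $\Gamma\ge c\sqrt{\min\{d,\rho\}}$. Its fading condition holds because $N\ge d$. If $\rho<C$, the first bound suffices. This proves (a) and (b).

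For (c), part (ii) allows $V=cM^2d/\rho$. If $\rho\ge C\ln(k+2)$, part (iii) also allows $V=cM^2\ln(k+1)$. Otherwise, the assumption on $d$ gives $d/\rho\ge c\ln(k+1)$. In either case, (16) proves the claim. ∎
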